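# Reward-Biased Exploration for Stable Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability, in the sense of Lai and Wei, asks that the design matrix of an adaptive experiment be close to a deterministic matrix. It is the standard justification for applying least-squares inference to bandit data. This paper determines its cost in $d$-dimensional linear contextual bandits. Among algorithms whose design is stable to relative error $\varepsilon$, the minimax regret is $\Theta(d^{3/2}\sqrt T/\varepsilon)$ once $T$ exceeds an explicit polynomial threshold, with no logarithmic gap. The upper bound rests on the observation that the index of reward-biased maximum likelihood estimation (RBMLE) performs Frank–Wolfe steps on a log-determinant objective. It allows an unknown context distribution and needs no gap or margin condition. The lower bound holds for every algorithm and uses Brouwer's theorem. We also show that accurate inference costs more than stability. On the unit ball, as $T\to\infty$, Wald intervals with error $\varepsilon$ and near-minimal width at the best action have optimal regret $d^2\sqrt T/\varepsilon$, up to a factor $\log(d/\varepsilon)$.

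## 1 Introduction

Drawing valid conclusions from adaptively collected data is a basic difficulty in sequential decision-making. The classical answer, due to Lai and Wei (1982), is that least squares remains asymptotically normal when the design matrix is *stable*, meaning asymptotically deterministic. Low regret pulls the other way, since the learner must let noisy rewards decide where to sample.

Recent work has largely resolved this trade-off for the pull counts of multi-armed bandits (Chen and Lu, 2026; Wang, Ye and Zhong, 2026). The linear contextual case has remained open. Fan, Tan and Wei (2025) analyze LinUCB on a single action set, the unit ball. Praharaj and Khamaru (2025) ask whether stability and optimal regret can coexist, and give a stable algorithm that competes with finitely many experts, each of which must explore every direction. Shen et al. (2026) note that full-matrix stability is not known for linear contextual bandits, because information grows at different rates in different directions.

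We settle the question using the exploration mechanism of Hung and Hsieh (2022), who bias the likelihood toward high rewards and dispense with confidence sets. Their bias produces a bonus proportional to the predictive *variance*. Variance is the gradient of the log-determinant, so this bonus steers the design toward the unique maximizer of a concave function. Three issues stand between this observation and a sharp result.

- *Can the maximizer be tracked without knowing the context distribution?* The learner sees one action set per round, and the target's condition number can grow like $\sqrt T$.
- *How far does estimation error move the maximizer?* The greedy action is discontinuous in the parameter, and we assume no gap.
- *Could a discontinuous algorithm do better?* Rounding the estimate makes the design locally constant at most parameters, so a lower bound must be global.

Our contributions are as follows.

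- We propose Stable-RBMLE, a deterministic index policy that is $\varepsilon$-stable and has regret $O(d^{3/2}\sqrt T/\varepsilon)$ against the best action of every round.
- We prove a matching lower bound. The unconstrained minimax regret is $\widetilde\Theta(d\sqrt T)$, so even constant-accuracy stability costs a factor $\sqrt d$, up to logarithms.
- We bound the error of Wald inference for Stable-RBMLE, and prove a lower bound on this error that assumes no stability.

**Notations.** We write $\|x\|_A^2=x^\top Ax$, and $\mathbb B$ is the unit ball of $\mathbb R^d$. For $B\succ0$, let
$$D(A\mid B)=\|B^{-1/2}(A-B)B^{-1/2}\|_F .$$
The letters $C,c$ denote positive universal constants whose values may change between occurrences.

## 2 Problem Formulation

### 2.1 Linear Contextual Bandits

The horizon $T\ge2$ is known. In round $t$, a nonempty compact set $\mathcal X_t\subseteq\mathbb B$ is drawn from an unknown distribution, independently of the past. The learner picks $x_t\in\mathcal X_t$ and observes $r_t=\langle x_t,\theta\rangle+\eta_t$, where $\|\theta\|\le1$. Given the past, $\mathcal X_t$ and $x_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. With $x_t^*\in\arg\max_{x\in\mathcal X_t}\langle x,\theta\rangle$, the regret is
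$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\langle x_t^*-x_t,\theta\rangle .$$
A *rule* is a measurable, possibly randomized, choice of an action from an action set.

**Assumption 1.** Some rule satisfies $\mathbb E[xx^\top]\succeq\kappa I$, where $\kappa>0$.

The learner knows neither this rule nor $\kappa$. Necessarily $\kappa\le1/d$, and if no such $\kappa$ exists then $\theta$ is not identifiable. The *Gaussian ball model* has $\mathcal X_t=\mathbb B$ and independent $N(0,1)$ noise. It satisfies Assumption 1 with $\kappa=1/d$.

### 2.2 Stability and Wald Inference

Let $V=\sum_{t\le T}x_tx_t^\top$ and $\widehat\theta=V^{-1}\sum_{t\le T}x_tr_t$. We use the following finite-sample, coordinate-free form of the Lai–Wei condition.

**Definition 1.** An algorithm is *$\varepsilon$-stable* on a class of instances if each instance has a deterministic $\bar V\succ0$ with
$$\mathbb P\big((1-\varepsilon)\bar V\preceq V\preceq(1+\varepsilon)\bar V\big)\ge0.9 .$$

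For $N(0,1)$ noise, the Wald statistic in direction $a\ne0$ and the Wald error are
$$\mathcal W_a=\frac{\langle a,\widehat\theta-\theta\rangle}{\|a\|_{V^{-1}}},\qquad \mathrm{err}=\sup_{a\ne0,\ y\in\mathbb R}\big|\mathbb P(\mathcal W_a\le y)-\Phi(y)\big| .$$
Here $\Phi$ is the standard normal distribution function, and $\mathcal W_a=0$ if $V$ is singular. Thus $\mathrm{err}$ is the worst coverage error of a one-sided Wald interval.

## 3 The Reward Bias as an Experimental Design

RBMLE (Kumar and Becker, 1982) maximizes the log-likelihood plus $\alpha$ times the optimal reward. Hung et al. (2021) and Hung and Hsieh (2022) exchange the maximizations over parameters and actions to obtain an index. For a quadratic log-likelihood with maximizer $\vartheta$ and curvature $U$,
$$\max_\phi\Big\{-\tfrac12\|\phi-\vartheta\|_U^2+\alpha\langle x,\phi\rangle\Big\}=\alpha\Big(\langle x,\vartheta\rangle+\tfrac\alpha2\|x\|_{U^{-1}}^2\Big).$$
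The maximizer $\vartheta+\alpha U^{-1}x$ is the parameter correction of NeuralRBMLE-PC.

Now take $\alpha=2\mu s$ at step $s$. The index becomes
$$\langle x,\vartheta\rangle+\mu\operatorname{tr}\big((U/s)^{-1}xx^\top\big).$$
This is the linearization, at the average design $U/s$, of the mean reward plus $\mu$ times the log-determinant of the design. Maximizing the index is therefore a Frank–Wolfe step with step size $1/s$.

## 4 RBMLE for Stable Linear Contextual Bandits

### 4.1 The Target Design

Let $p=d+1$ and $e_0=(1,0,\dots,0)\in\mathbb R^p$. Define
$$z(x)=\binom1x,\qquad Z(x)=z(x)z(x)^\top+e_0e_0^\top=\begin{pmatrix}2&x^\top\\x&xx^\top\end{pmatrix}.$$
For $x\in\mathbb B$ we have $\frac13\operatorname{diag}(1,xx^\top)\preceq Z(x)\preceq3I$.

Let $\mathcal M$ be the set of matrices $\mathbb E Z(x)$ over all rules. It is the integral of a bounded, measurable, compact-valued map over an atomless probability space, so it is convex and compact (Aumann, 1965). For a $p\times p$ matrix $G$, let $G^\flat$ be its lower-right $d\times d$ block and $m(G)\in\mathbb R^d$ its lower-left block. On $\mathcal M$ these are the second moment and the mean of the action. The target design is
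$$\Sigma(\vartheta,\mu)=\arg\max_{G\in\mathcal M}\big\{\langle\vartheta,m(G)\rangle+\mu\log\det G\big\}.\tag{1}$$
By Assumption 1 and strict concavity, it exists, is positive definite and is unique.

### 4.2 The Stable-RBMLE Algorithm

The only tuning parameter is $\gamma$. Put $\rho=\gamma p^{3/2}/\sqrt T$ and $n_1=\lceil\rho T\rceil$. Let $K$ be the largest integer with $(2^K-1)n_1\le T$. Phase $k<K$ has length $n_k=2^{k-1}n_1$, and phase $K$ takes the remaining rounds. Hence $2\le n_{k+1}/n_k\le6$. Set
$$\mu_k=\frac\rho p\Big(\frac T{n_k}\Big)^{3/4}.$$

**Algorithm 1 (Stable-RBMLE).** Set $\vartheta_1=0$. For $k=1,\dots,K$:

1. Set $U\leftarrow4I_p$.
2. For $s=1,\dots,n_k$, play an available action maximizing $\langle x,\vartheta_k\rangle+\mu_ks\|z(x)\|_{U^{-1}}^2$. Then set $U\leftarrow U+Z(x)$.
3. Let $V_k$ and $\widetilde\theta_k$ be the design matrix and least-squares estimate from this phase alone. Set $\vartheta_{k+1}=\widetilde\theta_k$ if $V_k\succ0$ and $\|\widetilde\theta_k\|\le2$. Otherwise set $\vartheta_{k+1}=0$.

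Ties are broken by a fixed measurable rule.

**Remark 1.** The algorithm never solves (1). On a finite action set it takes $O(|\mathcal X_t|d^2)$ time per round, and it refits the parameter $O(\log T)$ times.

**Remark 2.** The extra coordinate places the mean action inside the matrix whose log-determinant is rewarded. This makes $\Sigma(\vartheta,\mu)$ Lipschitz in $\vartheta$ without any gap condition (Lemma 2).

## 5 Regret and Stability Analysis

**Theorem 1.** Suppose Assumption 1 holds, $\gamma\ge C$ and $T\ge C\gamma^2\kappa^{-3}\log^6T$. Then Algorithm 1 has the following properties.

(a) $\mathcal R(T)\le C\gamma d^{3/2}\sqrt T$.

(b) There is a deterministic $\bar V\succ0$ such that, for all $1\le q\le c\gamma^2$,
$$\mathbb P\big(D(V\mid\bar V)>C\sqrt q/\gamma\big)\le e^{-q}+2/T .$$

(c) With independent $N(0,1)$ noise, $\mathrm{err}\le C\sqrt d\,(\log\gamma)/\gamma$.

The proof is in Appendix B. A potential function shows that each phase tracks its target (Lemma 3). Actions within a phase do not depend on that phase's rewards, so estimation errors are controlled by traces. The optimality condition of (1) bounds these traces by $O(d)$, however ill-conditioned the design is.

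**Theorem 2.** Let $d\ge2$ and $0<\varepsilon\le1/2$. Every algorithm that is $\varepsilon$-stable on the Gaussian ball model satisfies
$$\sup_{\|\theta\|=1}\mathcal R(T)\ge c\min\big\{T,\ d^{3/2}\sqrt T/\varepsilon\big\}.$$

The proof is in Appendix C. Low regret limits the information collected, so a stable algorithm has few distinguishable target designs. A fixed-point argument shows that small neighborhoods of these designs must nevertheless cover an open set of directions. Comparing volumes gives the bound.

Taking $\gamma=C/\varepsilon$ and $q=3$ in Theorem 1 gives the main result.

**Corollary 1.** Let $d\ge2$, $0<\kappa\le1/d$, $0<\varepsilon\le1/2$ and $T\ge C\varepsilon^{-2}\kappa^{-3}\log^6T$. Over the instances satisfying Assumption 1, the minimax regret of $\varepsilon$-stable algorithms is
$$\Theta\big(d^{3/2}\sqrt T/\varepsilon\big).$$

For $\kappa=1/d$ the condition on $T$ is sharp up to logarithms, because Theorem 2 forces linear regret when $T\le d^3/\varepsilon^2$.

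Theorem 1(c) loses a factor $\sqrt d$ relative to Theorem 1(b). The next theorem shows that this loss is real. In the ball model, let $u=\theta/\|\theta\|$ be the best action. Its Wald interval has width proportional to $\|u\|_{V^{-1}}$, which is always at least $T^{-1/2}$. A sequence of algorithms, one for each horizon, has *width $w$* if
$$\liminf_{T\to\infty}\mathbb P_\theta\big(V\succ0,\ \|u\|_{V^{-1}}\le w/\sqrt T\big)\ge0.9\quad\text{whenever }0<\|\theta\|\le1 .$$

**Theorem 3.** Let $d\ge3$ and $\beta\ge1$. Consider any sequence of algorithms for the Gaussian ball model whose worst-case regret is at most $\beta\sqrt T$ for all large $T$. Let $\mathrm{err}^*=\liminf_T\sup_{\|\theta\|\le1}\mathrm{err}$.

(a) If the sequence has width $w$, then $\mathrm{err}^*\ge c\min\{1,d^2/(w\beta)\}$.

(b) In all cases, $\mathrm{err}^*\ge c\min\{1,d^2/\beta^2\}$.

Moreover, Algorithm 1 with any fixed $\gamma\ge C$ has width 2.

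The proof is in Appendix D. Among algorithms of width 2, Wald error $\varepsilon<c$ therefore requires $\beta\ge cd^2/\varepsilon$. Algorithm 1 with $\gamma=C\sqrt d\,\varepsilon^{-1}\log(d/\varepsilon)$ attains this error with $\beta\le Cd^2\varepsilon^{-1}\log(d/\varepsilon)$. For fixed $d\ge3$, part (b) also rules out uniformly vanishing Wald error at regret $O(\sqrt T)$, while Theorem 1 achieves it within any budget that grows faster than $\sqrt T$.

## 6 Related Work

Stability of UCB in multi-armed bandits was studied by Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). The closest trade-off results are those of Chen and Lu (2026) and Wang, Ye and Zhong (2026). They show that regret times the largest standard deviation of a pull count is of order $T^{3/2}$, up to logarithms, with no polynomial dependence on the number of arms. Their designs are diagonal. In our setting the eigenvectors also move, and this is the source of the extra $\sqrt d$.

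For linear models, Fan, Tan and Wei (2025) prove a central limit theorem on the unit ball with $\|\theta\|=1$ and a LinUCB multiplier much larger than $d^{5/2}$. Stabilization through regularization appears in Praharaj and Khamaru (2025) and Halder et al. (2026). Ma, Cai and Wei (2026) trade regret against the length of arbitrary valid intervals, whereas Theorem 3 concerns the accuracy of the ordinary Wald interval.

Several of our tools have earlier sources.

- Quadratic bonuses were also analyzed for regret by Jun et al. (2017) and Oh and Lee (2026).
- Sampling the point of largest variance is Wynn's (1970) algorithm for D-optimal design.
- Foster et al. (2020) use a reward-plus-log-determinant objective on each action set, with an extra coordinate and a Frank–Wolfe solver. Objective (1) averages over contexts inside the determinant.
- The induction over phases is in the style of Simchi-Levi and Xu (2022).
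- Topological lower bounds appear in the study of replicable learning (Chase, Moran and Yehudayoff, 2023).
- Averaging the coverage of an adaptive linear experiment over a prior goes back to Woodroofe (1989).

## 7 Conclusion

The reward-biased index attains the optimal trade-off between regret and stability in linear contextual bandits, up to universal constants. Our upper bound uses a known horizon and i.i.d. action sets. The lower bounds use the unit ball, so better rates may be possible with few actions per round. Theorem 3 is nearly tight under its width condition. We have not determined the price of Wald inference when arbitrarily wide intervals are allowed.

## References

- R. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.*, 1965.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
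- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- W. Fan, K. Tan, Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru. Stabilizing bandits using regularization. arXiv:2603.10184, 2026.
- Y.-H. Hung, P.-C. Hsieh. Reward-biased maximum likelihood estimation for neural contextual bandits. arXiv:2203.04192, 2022.
- Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*, 2021.
- K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: online computation and hashing. *NeurIPS*, 2017.
- A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
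- K. Khamaru, C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.
- P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- W. Ma, T. T. Cai, Y. Wei. Optimal regret–inference tradeoffs in bandits. arXiv:2612.06557, 2026.
- M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
- S. Praharaj, K. Khamaru. Avoiding the price of adaptivity. arXiv:2512.20368, 2025.
- Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru, A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.
- D. Simchi-Levi, Y. Xu. Bypassing the monster. *Math. Oper. Res.*, 2022.
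- K. Wang, Y. Ye, H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
- M. Woodroofe. Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.*, 1989.
- H. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

# Appendix

## A Supporting Lemmas

**Lemma 1.** For $A,A_k\succeq0$ and $B,B',B_k\succ0$:

(i) $D(A^\flat\mid B^\flat)\le D(A\mid B)$ and $\operatorname{tr}((B^\flat)^{-1}A^\flat)\le\operatorname{tr}(B^{-1}A)$.

(ii) $D(\sum_kA_k\mid\sum_kB_k)\le\sum_kD(A_k\mid B_k)$.

(iii) $D(A\mid B')\le D(A\mid B)+(1+D(A\mid B))\,D(B\mid B')$.

*Proof.* We have $\|PXP^\top\|_F\le\|P\|^2\|X\|_F$, and the same holds for the trace when $X\succeq0$. For (i), take $P=(B^\flat)^{-1/2}[\,0\ \ I_d\,]B^{1/2}$, whose rows are orthonormal. For (ii), take the contractions $(\sum_jB_j)^{-1/2}B_k^{1/2}$. For (iii), write $A-B'=(A-B)+(B-B')$ and take $P=B'^{-1/2}B^{1/2}$, for which $\|P\|^2\le1+D(B\mid B')$. ∎

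**Lemma 2.** Let $\Sigma=\Sigma(\vartheta,\mu)$.

(i) For every $G\in\mathcal M$,
$$\langle\vartheta,m(G)-m(\Sigma)\rangle+\mu\big(\operatorname{tr}(\Sigma^{-1}G)-p\big)\le0.\tag{2}$$
Any rule $x^\circ$ with $\mathbb EZ(x^\circ)=\Sigma$ almost surely maximizes $\langle\vartheta,x\rangle+\mu\operatorname{tr}(\Sigma^{-1}Z(x))$ over the action set.

(ii) If $\|\vartheta\|\le2$ and $\mu p\le1$, then $\operatorname{tr}\Sigma^{-1}\le15/(\kappa\mu)$.

(iii) Let $\Sigma'=\Sigma(\vartheta',\mu)$ and $J=\operatorname{tr}(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma)-2p$. Then
$$J\le\frac{2\|\vartheta'-\vartheta\|^2_{\Sigma^\flat}}{\mu^2},\qquad D(\Sigma'\mid\Sigma)\le\sqrt J+J,\qquad\frac{\Sigma}{2+J}\preceq\Sigma'\preceq(2+J)\Sigma .$$

*Proof.* (i) Inequality (2) is the first-order condition of (1). If $x^\circ$ failed to maximize with positive probability, a measurable maximizer would violate (2).

(ii) The rule of Assumption 1 gives some $G\succeq\kappa I/3$. Then (2) yields $\frac\kappa3\operatorname{tr}\Sigma^{-1}\le p+4/\mu\le5/\mu$.

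(iii) Let $v=(0,\vartheta'-\vartheta)$. Add (2) for $\Sigma$ at $G=\Sigma'$ to (2) for $\Sigma'$ at $G=\Sigma$. This gives
$$\mu J\le e_0^\top(\Sigma'-\Sigma)v\le\|e_0\|_{\Sigma'}\,\big\|\Sigma'^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_F\,\|v\|_\Sigma .$$
The first factor equals $\sqrt2$ and the second equals $\sqrt J$, which proves the first claim.

Let $w_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then $J=\sum_iy_i$, where $y_i=(w_i-1)^2/w_i$. The other claims follow from $|w_i-1|\le\sqrt{y_i}+y_i$ and $w_i+1/w_i=2+y_i$. ∎

**Lemma 3.** Run one phase of Algorithm 1 with length $n\le T$, $\|\vartheta\|\le2$ and $\mu p\le1$. Put
$$\Sigma=\Sigma(\vartheta,\mu),\qquad b=1+2\log(3T),\qquad L=\frac{45}{\kappa\mu},\qquad\omega^2=\frac{pb^2L}n .$$
If $\omega\le1/12$, then with probability at least $1-T^{-2}$,
$$D\Big(\sum_{s\le n}Z(x_s)\ \Big|\ n\Sigma\Big)\le6\omega,\qquad\sum_{s\le n}\max_{x\in\mathcal X_s}\langle\vartheta,x-x_s\rangle\le2\mu np .\tag{3}$$

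*Proof.* For the analysis, apply a rule from Lemma 2(i) to each $\mathcal X_s$ with fresh randomness, obtaining $x_s^\circ$. Write $Z_s=Z(x_s)$ and $Y_s=\Sigma^{-1/2}Z_s\Sigma^{-1/2}$, and define $Z_s^\circ,Y_s^\circ$ likewise. The matrix $Y_s^\circ$ is independent of the past and has mean $I$. Lemma 2 gives $3\Sigma^{-1}\preceq LI$, $\operatorname{tr}Y_s^\circ\le L$ and
$$g_s:=\mu^{-1}\langle\vartheta,x_s^\circ-x_s\rangle+\operatorname{tr}Y_s^\circ-\operatorname{tr}Y_s\ge0 .$$
We will also use the elementary inequality
$$y-1-\log y\ge\frac{(y-1)^2}{2\max\{1,y\}}\qquad(y>0).\tag{4}$$

*Step 1: a potential.* Let $B_s=I+\sum_{i\le s}Z_i$. At step $s$ the algorithm uses $U_s=B_{s-1}+3I\succeq B_s$. Define $\Psi_0=\operatorname{tr}\Sigma^{-1}$ and
$$\Psi_s=\operatorname{tr}(\Sigma^{-1}B_s)-s\log\det(\Sigma^{-1}B_s/s)-sp\ \ge0,\qquad W_s=\Sigma^{-1/2}B_{s-1}\Sigma^{-1/2}/s .$$
By concavity, $\log\det B_s-\log\det B_{s-1}\ge\operatorname{tr}(B_s^{-1}Z_s)\ge\operatorname{tr}(U_s^{-1}Z_s)$. Also $s\log s-(s-1)\log(s-1)\le1+\log s$. Hence
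$$\Psi_s-\Psi_{s-1}\le\operatorname{tr}Y_s-s\operatorname{tr}(U_s^{-1}Z_s)-\log\det W_s .$$
The quantities $\|z(x)\|^2_{U_s^{-1}}$ and $\operatorname{tr}(U_s^{-1}Z(x))$ differ by a constant. So the choice of $x_s$ gives $\mu^{-1}\langle\vartheta,x_s^\circ-x_s\rangle\le s\operatorname{tr}(U_s^{-1}(Z_s-Z_s^\circ))$.

Let $A_s$ be the matrix $(W_s+(L/s)I)^{-1}$ with its eigenvalues truncated at $b$. Then $A_s\preceq s\Sigma^{1/2}U_s^{-1}\Sigma^{1/2}$, and so
$$\Psi_s-\Psi_{s-1}+g_s\le\xi_s-\log\det W_s,\qquad\xi_s:=\operatorname{tr}\big((I-A_s)Y_s^\circ\big).\tag{5}$$

*Step 2: the drift.* Let $\tau_s=b$ if $s<2bL$, and $\tau_s=2bL/s$ otherwise. Then $\sum_s\tau_s\le4b^2L$. Let $w$ be an eigenvalue of $W_s$, so that $w\ge1/(3s)$, and let $a$ be the matching eigenvalue of $A_s$. We claim that
$$1-a-\log w\le-\frac{(1-a)^2}{2b}+\tau_s.\tag{6}$$

If $a=b$, the left side is at most $1-b+\log(3T)=-(b-1)/2$, which suffices.

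If $a<b$, then $-\log w=\log a+\log(1+L/(sw))$, and (4) bounds $1-a+\log a$ by $-(1-a)^2/(2b)$. The remaining logarithm is at most $\log(1+3L)\le b$, because $L\le n\le T$. When $s\ge2bL$ we have $w>1/b-L/s\ge1/(2b)$, so it is at most $2bL/s$. This proves (6).

*Step 3: concentration.* We have $\xi_s\le L$, and $\xi_s$ has conditional mean $\operatorname{tr}(I-A_s)$. By Cauchy–Schwarz, $\xi_s^2\le\operatorname{tr}(Y_s^\circ)\operatorname{tr}((I-A_s)^2Y_s^\circ)$. Its conditional second moment is therefore at most $L\|I-A_s\|_F^2$.

Let $\lambda=1/(2bL)$. Using $e^y\le1+y+y^2$ for $y\le1$, together with (5) and (6), we obtain
$$\mathbb E\big[\exp\{\lambda(\Psi_s-\Psi_{s-1}+g_s-p\tau_s)\}\mid\text{past}\big]\le1 .$$
By Markov's inequality, with probability at least $1-T^{-2}$,
$$\Psi_n+\sum_sg_s\le L/3+4pb^2L+4bL\log T\le7\omega^2n .$$

*Step 4: conclusion.* On this event, the eigenvalues $y_i$ of $\Sigma^{-1}B_n/n$ satisfy $\sum_i(y_i-1-\log y_i)\le7\omega^2<1-\log2$. Thus $y_i\le2$, and (4) gives $D(B_n\mid n\Sigma)\le\sqrt{28}\,\omega$. Removing $I$ from $B_n$ adds at most $L/n\le\omega^2$. This proves the first part of (3), and hence $\sum_s\operatorname{tr}Y_s\le3np/2$.

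By Lemma 2(i), every $x\in\mathcal X_s$ satisfies $\langle\vartheta,x-x_s\rangle\le\mu(g_s+\operatorname{tr}Y_s)$. Summing over $s$ proves the second part. ∎

## B Proof of Theorem 1

### B.1 The Good Event

Let $f_k=(n_k/T)^{1/4}$. Then
$$\sum_kf_k\le7,\qquad\mu_kn_kp=\rho Tf_k,\qquad\mu_k^2n_k=\gamma^2p/f_k^2.\tag{7}$$
The hypothesis on $T$ gives $\rho^{2/3}\le\kappa p/(45b^2)<1$. Since $f_k\ge2^{(k-1)/4}\rho^{1/4}$, we get $\mu_kp\le\rho^{1/4}\le1$. The value of $\omega$ in phase $k$ satisfies
$$\omega_k^2=\frac{45b^2\rho}{\kappa p\gamma^2f_k}\le\frac{2^{-(k-1)/4}}{\gamma^2}.$$
So Lemma 3 applies in every phase, and $\sum_k\omega_k\le C/\gamma$.

Let $\mathcal G_k$ be generated by the history before phase $k$ and all action sets of phase $k$. The actions of phase $k$ are $\mathcal G_k$-measurable. Future action sets are independent of past noise, so given $\mathcal G_k$ the noise of the phase is still a 1-sub-Gaussian martingale difference sequence. Hence, on $\{V_k\succ0\}$, each $\langle v,\widetilde\theta_k-\theta\rangle$ is conditionally sub-Gaussian with variance proxy $\|v\|^2_{V_k^{-1}}$. Write a fixed $M\succeq0$ as $\sum_iv_iv_i^\top$. Minkowski's inequality then gives, for $q\ge1$,
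$$\mathbb E\big[\|\widetilde\theta_k-\theta\|_M^{2q}\mid\mathcal G_k\big]^{1/q}\le Cq\operatorname{tr}(MV_k^{-1}).\tag{8}$$

Let $\widehat\Sigma_k=\Sigma(\vartheta_k,\mu_k)$, and let $\mathsf A_k\in\mathcal G_k$ be the event that (3) holds in phase $k$. On $\mathsf A_k$,
$$\tfrac12n_k\widehat\Sigma_k^\flat\preceq V_k\preceq\tfrac32n_k\widehat\Sigma_k^\flat.\tag{9}$$
Lemmas 1(i) and 2(ii) then give $\operatorname{tr}V_k^{-1}\le\omega_k^2/(pb^2)\le(\gamma b)^{-2}$. Apply (8) with $M=I$ and $q=2\log T$. On $\mathsf A_k$, the event $\mathsf B_k=\{\|\widetilde\theta_k-\theta\|\le1\}$ fails with conditional probability at most $T^{-2}$.

Put $\mathsf E_k=\bigcap_{j\le k}(\mathsf A_j\cap\mathsf B_j)$. Then $\mathbb P(\mathsf E_K^c)\le2/T$, and $\vartheta_{k+1}=\widetilde\theta_k$ on $\mathsf E_k$.

### B.2 Stability

Define the deterministic matrices
$$\Sigma_1=\Sigma(0,\mu_1),\qquad\Sigma_k=\Sigma(\theta,\mu_k)\ \ (k\ge2),\qquad\bar V=\sum_kn_k\Sigma_k^\flat,\qquad G^*=\mathbb EZ(x_t^*).$$
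Let $J_k$ be the quantity $J$ of Lemma 2(iii) for the pair $\Sigma_k,\widehat\Sigma_k$. In particular $J_1=0$. Let $j_k=\|J_k\mathbf 1_{\mathsf E_{k-1}}\|_{L^q}$ and $\delta_k=\vartheta_k-\theta$.

Fix $k<K$ and $G\in\{\Sigma_{k+1},G^*\}$. We claim that $\operatorname{tr}(\Sigma_k^{-1}G)\le2p$. For $k=1$ this follows from (2) with $\vartheta=0$. For $k\ge2$, note that
$$\langle\theta,m(\Sigma_k)-m(G)\rangle\le\mu_{k+1}p\le\mu_kp .$$
For $G=\Sigma_{k+1}$ this follows from (2), and for $G=G^*$ the left side is nonpositive. Applying (2) for $\Sigma_k$ proves the claim.

By (9), Lemma 1(i) and Lemma 2(iii), we have $\operatorname{tr}(G^\flat V_k^{-1})\le4p(2+J_k)/n_k$ on $\mathsf A_k$. So (8) gives
$$\Big\|\mathbf 1_{\mathsf E_k}\|\delta_{k+1}\|_{G^\flat}^2\Big\|_{L^q}\le\frac{Cqp(2+j_k)}{n_{k+1}}.\tag{10}$$
Take $G=\Sigma_{k+1}$ and use Lemma 2(iii) and (7). For a universal $C_1$,
$$j_{k+1}\le C_1qf_{k+1}^2(2+j_k)/\gamma^2 .$$
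If $q\le\gamma^2/(3C_1)$, induction yields $j_k\le3C_1qf_k^2/\gamma^2\le1$ for all $k$.

Let $\varepsilon_k=D(V_k\mid n_k\Sigma_k^\flat)$. On $\mathsf A_k$, Lemmas 1 and 2(iii) give $\varepsilon_k\le6\omega_k+\frac32(\sqrt{J_k}+J_k)$. Therefore $\|\mathbf 1_{\mathsf E_K}\sum_k\varepsilon_k\|_{L^q}\le C\sqrt q/\gamma$, and Markov's inequality gives
$$\mathbb P\Big(\sum_k\varepsilon_k>C\sqrt q/\gamma\Big)\le e^{-q}+2/T.\tag{11}$$
By Lemma 1(ii), $D(V\mid\bar V)\le\sum_k\varepsilon_k$. This proves (b).

### B.3 Regret

Phase 1 contributes at most $2n_1\le4\rho T$, and the event $\mathsf E_K^c$ contributes at most 4. On $\mathsf E_K$, by (3), phase $k\ge2$ contributes at most
$$2\mu_kn_kp+\sum_t|\langle\delta_k,x_t\rangle|+\sum_t|\langle\delta_k,x_t^*\rangle| ,$$
where the sums run over the phase.

By Cauchy–Schwarz, (9) and Lemma 2(iii), the first sum is at most $n_k\sqrt{\frac32(2+J_k)}\,\|\delta_k\|_{\Sigma_k^\flat}$. Given the earlier phases, the second sum has mean at most $n_k\|\delta_k\|_{(G^*)^\flat}$. Apply (10) with $q=1$ and Cauchy–Schwarz. Both bounds have expectation at most $C\sqrt{pn_k}$ on $\mathsf E_{k-1}$. By (7),
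$$\mathcal R(T)\le18\rho T+C\sqrt{pT}+4\le C\gamma d^{3/2}\sqrt T .$$
This proves (a).

### B.4 Wald Error

Fix $a$, and let $v$ be the unit vector along $\bar V^{-1/2}a$. Let $S_k$ be the sum of $x_t\eta_t$ over phase $k$. Put $\xi=\bar V^{-1/2}\sum_kS_k$ and $\Delta=\bar V^{-1/2}V\bar V^{-1/2}-I$.

Take $q=\log\gamma$ in (11). Outside an event of probability $3/\gamma$, we have $\sum_k\varepsilon_k\le\varepsilon_*:=C\sqrt q/\gamma\le1/2$. In that case
$$\mathcal W_a=\frac{v^\top(I+\Delta)^{-1}\xi}{\sqrt{v^\top(I+\Delta)^{-1}v}},\qquad|\mathcal W_a-v^\top\xi|\le C\varepsilon_*\|\xi\| .$$

Let $\sigma_k=\|\bar V^{-1/2}v\|_{V_k}$ and $\bar\sigma_k=\|\bar V^{-1/2}v\|_{n_k\Sigma_k^\flat}$. Then $\sum_k\bar\sigma_k^2=1$ and $|\sigma_k-\bar\sigma_k|\le\varepsilon_k\bar\sigma_k$. Write $v^\top\bar V^{-1/2}S_k=\sigma_k\zeta_k$, using an auxiliary normal variable if $\sigma_k=0$. Each $\zeta_k$ is standard normal given $\mathcal G_k$ and its predecessors, so the $\zeta_k$ are independent. Hence $N=\sum_k\bar\sigma_k\zeta_k$ is standard normal, and on the event above
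$$|v^\top\xi-N|\le\varepsilon_*\Big(\sum_k\bar\sigma_k^2\zeta_k^2\Big)^{1/2}.$$

On the same event, $\xi$ equals $\xi'=\sum_k\mathbf 1\{\varepsilon_k\le1/2\}\bar V^{-1/2}S_k$. Since $\varepsilon_k$ is $\mathcal G_k$-measurable, each coordinate of $\xi'$ is sub-Gaussian with variance proxy $3/2$. Thus $\|\xi'\|^2+\sum_k\bar\sigma_k^2\zeta_k^2$ has $L^q$ norm at most $Cqd$. By Markov's inequality, it is at most $Cqd$ outside an event of probability $1/\gamma$. Therefore
$$\mathbb P\big(|\mathcal W_a-N|>C\sqrt d\,(\log\gamma)/\gamma\big)\le4/\gamma .$$
Since $\Phi$ is 1-Lipschitz, this proves (c). ∎

## C Proof of Theorem 2

Let $\ell=d-1$, and let $R$ be the supremum in the theorem. We may assume $R\le T/640$. Put $Q=20R$.

For unit $\theta$ and $x\in\mathbb B$ we have $\|x-\theta\|^2\le2(1-\langle x,\theta\rangle)$. Hence $\mathbb E_\theta\sum_t\|x_t-\theta\|^2\le2R$. Define the set of trajectories
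$$E_\theta=\Big\{\sum_t\|x_t-\theta\|^2\le Q,\quad(1-\varepsilon)\bar V_\theta\preceq V\preceq(1+\varepsilon)\bar V_\theta\Big\}.$$
Then $\mathbb P_\theta(E_\theta)\ge0.8$. Designs in $E_\theta$ are nonsingular, so $R>0$. Any two designs $V,V'$ in the same $E_\theta$ satisfy $V'\preceq e^{4\varepsilon}V$.

### C.1 Few of the Sets Can Be Disjoint

Let $s^2=\min\{1,\ \ell^2/R,\ \sqrt{\ell/T}\}$. Fix a unit $\theta$, and draw $\theta'$ uniformly from the spherical cap $\|\theta'-\theta\|\le s$. Let $v=\theta'-\theta$, with component $v_\perp$ orthogonal to $\theta$. Then
$$\langle x,v\rangle=\langle x-\theta,v_\perp\rangle-\tfrac12\|v\|^2\langle x,\theta\rangle .$$
By rotational symmetry, the mean square of this quantity is at most $s^2\|x-\theta\|^2/\ell+s^4/4$.

Recall that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac12\mathbb E_\theta\sum_t\langle x_t,v\rangle^2$. Let $\mathbb Q_\theta$ be the mixture of $\mathbb P_{\theta'}$ over the cap. By convexity,
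$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_\theta)\le s^2R/\ell+Ts^4/8\le2\ell .$$
Data processing bounds the left side below by $0.8\log(1/\mathbb Q_\theta(E_\theta))-\log2$. So $\mathbb Q_\theta(E_\theta)\ge e^{-4\ell}$.

A cap of Euclidean radius $s$ has normalized measure at least $\frac12(s/2)^\ell$ (Ball, 1997, Lemma 2.3). The mixture of $\mathbb P_{\theta'}$ over the whole sphere therefore gives every $E_\theta$ mass at least $(cs)^\ell$. Consequently, any pairwise disjoint family of these sets has size
$$N\le(C/s)^\ell.\tag{12}$$

### C.2 A Design Determines a Direction

For $\phi$ in the unit ball of $\mathbb R^\ell$, let $\theta(\phi)=(1,\phi)/\sqrt{1+\|\phi\|^2}$ and $E_\phi=E_{\theta(\phi)}$. Write $x_t=(y_t,x_t')$ with $y_t\in\mathbb R$. For a trajectory in $E_\phi$, define
$$a=\sum_ty_t^2,\qquad g=\frac1a\sum_ty_tx_t',\qquad H=\sum_t(x_t'-y_tg)(x_t'-y_tg)^\top .$$
The matrix $H$ is a Schur complement of $V$, so it is positive definite. Also $\sqrt T\ge\sqrt a\ge\sqrt{T/2}-\sqrt Q\ge\sqrt T/2$. Since $\|x_t'-y_t\phi\|^2\le2\|x_t-\theta(\phi)\|^2$,
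$$\operatorname{tr}H+a\|g-\phi\|^2=\sum_t\|x_t'-y_t\phi\|^2\le2Q .$$
Hence
$$\operatorname{tr}H\le2Q,\qquad\|g-\phi\|\le1/2.\tag{13}$$

Take a second trajectory, from some $E_{\widetilde\phi}$, and mark its quantities with tildes. Suppose $e^{-12\varepsilon}V\preceq\widetilde V\preceq e^{12\varepsilon}V$. In the coordinates $(y,x'-yg)$, the matrix $V$ becomes $\operatorname{diag}(a,H)$, and the off-diagonal block of $\widetilde V$ becomes $\widetilde a(\widetilde g-g)$. Normalizing by $\operatorname{diag}(a,H)$ gives $\widetilde a\|\widetilde g-g\|_{H^{-1}}/\sqrt a\le e^{12\varepsilon}-1$. Therefore
$$\|\widetilde g-g\|_{H^{-1}}\le C\varepsilon/\sqrt T.\tag{14}$$

### C.3 The Directions Cover a Ball

For each $\phi$, fix one trajectory in $E_\phi$, with quantities $g_\phi,H_\phi$. Choose a maximal pairwise disjoint family $E_{\phi_1},\dots,E_{\phi_N}$. It is finite by (12), and every $E_\phi$ meets one of its members.

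Let $h=1/(4\sqrt T)$. The map $\theta(\cdot)$ is 1-Lipschitz. If $\|\phi-\psi\|\le h$, Pinsker's inequality bounds the total variation between the two trajectory laws by $1/8$. So $E_\phi$ meets $E_\psi$.

Cover the unit ball of $\mathbb R^\ell$ by finitely many open balls of radius $h$ centered at points $\psi_j$ of that ball. Take a subordinate continuous partition of unity $\chi_j$, and set
$$F(\phi)=\sum_j\chi_j(\phi)\,g_{\psi_j}.$$
This map is continuous, and $\|F(\phi)-\phi\|\le3/4$ by (13). Let $\|\zeta\|\le1/4$. The map $\phi\mapsto\zeta+\phi-F(\phi)$ sends the unit ball into itself. By Brouwer's theorem it has a fixed point $\phi$, and then $F(\phi)=\zeta$.

Choose $i$ such that $E_\phi$ meets $E_{\phi_i}$. If $\chi_j(\phi)>0$, then $E_{\psi_j}$ also meets $E_\phi$. Passing through these three sets, the chosen designs for $\psi_j$ and $\phi_i$ are within a factor $e^{12\varepsilon}$. By (14), every such $g_{\psi_j}$ lies in the ellipsoid
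$$\mathcal E_i=\big\{g:\ \|g-g_{\phi_i}\|_{H_{\phi_i}^{-1}}\le C\varepsilon/\sqrt T\big\}.$$
By convexity, $\zeta\in\mathcal E_i$. So $\mathcal E_1,\dots,\mathcal E_N$ cover the ball of radius $1/4$.

By (13) and the AM–GM inequality, $\det H_{\phi_i}\le(2Q/\ell)^\ell$. Comparing volumes and using (12),
$$4^{-\ell}\le\Big(\frac Cs\Big)^\ell\Big(C\varepsilon\sqrt{\frac R{\ell T}}\Big)^\ell,\qquad\text{so}\qquad R\ge\frac{c\,s^2\ell T}{\varepsilon^2}.$$
The three possible values of $s^2$ give, respectively, $R\ge cT$, $R\ge c\ell^{3/2}\sqrt T/\varepsilon$ and $R\ge c\ell^{3/2}\sqrt T/\varepsilon^2$. Since $\ell\ge d/2$, each implies the theorem. ∎

## D Proof of Theorem 3

Draw $\theta\sim N(0,\lambda^{-1}I)$, where $\lambda=d/\nu^2$ and $\nu>0$ is small, and run the algorithm. In D.1–D.3, probabilities include this prior. We write $o_*$ for any quantity that vanishes when we take $\limsup_{T\to\infty}$ of its absolute value and then let $\nu\to0$. For example, $\mathbb P(\|\theta\|>1)=o_*$.

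For $0<\|\theta\|\le1$, the regret bound gives $\mathbb E_\theta\sum_t\|x_t-u\|^2\le2\beta\sqrt T/\|\theta\|$. So for small $\nu$, the event
$$\mathsf F=\Big\{c\nu\le\|\theta\|\le C\nu,\quad\sum_t\|x_t-u\|^2\le Q\Big\},\qquad Q:=C\beta\sqrt T/\nu,$$
has probability at least $0.98$.

### D.1 The Posterior Is Close to $N(\widehat\theta,V^{-1})$

Let $\bar x,\bar r,\bar\eta$ be the averages of the actions, rewards and noise. Then $\|\bar r\bar x-\theta\|\le2\|\theta\|\|\bar x-u\|+|\bar\eta|$. Hence
$$\mathbb E\big[\|\bar r\bar x-\theta\|^2\,\mathbf 1\{\|\theta\|\le1\}\big]\le16\beta\nu/\sqrt T+2/T .$$
The posterior is Gaussian with covariance $(V+\lambda I)^{-1}$. It gives any ball of radius $s$ mass at most $s\sqrt{\lambda_{\min}(V)+\lambda}$. So for all $s,M>0$,
$$\mathbb P(\lambda_{\min}(V)\le M)\le\mathbb P(\|\theta\|>1)+\frac{16\beta\nu/\sqrt T+2/T}{s^2}+s\sqrt{M+\lambda}.\tag{15}$$
Taking $s=T^{-1/5}$ gives $\mathbb P(\lambda_{\min}(V)\le T^{1/5})=o_*$.

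The posterior mean $m$ satisfies $\widehat\theta-m=\lambda V^{-1}m$ and $\mathbb E\|m\|^2\le\nu^2$. The KL divergence from the posterior to $N(\widehat\theta,V^{-1})$ is therefore at most $(d\lambda+\lambda^2\|m\|^2)/(2\lambda_{\min}(V))$. By Pinsker's inequality and maximal coupling, we can construct $\xi$ on $\{V\succ0\}$ with conditional law $N(0,V^{-1})$ given the data, such that
$$\mathbb P\big(V\succ0,\ \theta=\widehat\theta+\xi\big)=1-o_*.\tag{16}$$

### D.2 The Wald Statistic Is Biased in One Direction

Let $X=\langle\widehat\theta,\xi\rangle$ and $Y=\|\xi\|^2$. On the event in (16), $\mathcal W_\theta\le0$ exactly when $X+Y\ge0$. Given the data, $(X,Y)$ and $(-X,Y)$ have the same law. Hence
$$\mathbb P(X+Y\ge0\mid\text{data})=\tfrac12+\tfrac12\,\mathbb P(|X|\le Y\mid\text{data}).$$

Let $\sigma=\|\widehat\theta\|_{V^{-1}}$, so that $X$ is conditionally $N(0,\sigma^2)$. Let $\tau$ be the sum of all eigenvalues of $V^{-1}$ except the largest. Given the data and $X$, the vector $\xi$ is Gaussian, and its covariance has trace at least $\tau$. Every Gaussian vector satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By the Paley–Zygmund inequality, $Y\ge\tau/2$ with conditional probability at least $1/12$. Also $\mathbb P(|X|\le\tau/2\mid\text{data})\ge c\min\{1,\tau/\sigma\}$. Thus
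$$\mathbb P(\mathcal W_\theta\le0)\ge\tfrac12+c\,\mathbb E\big[\mathbf 1\{V\succ0\}\min\{1,\tau/\sigma\}\big]-o_*.\tag{17}$$

### D.3 Bounding $\tau/\sigma$

On $\mathsf F$, the trace of $V$ on $u^\perp$ is at most $Q$. So the $d-1$ smallest eigenvalues of $V$ sum to at most $Q$. By Cauchy–Schwarz, $\tau\ge(d-2)^2/Q$.

In case (a), Fatou's lemma gives
$$\mathbb P\big(\|u\|_{V^{-1}}\le w/\sqrt T\big)\ge0.9-o_*.\tag{18}$$

In case (b), we show that (18) holds with $w=C\beta$. Apply (15) with $s^2=C\beta\nu/\sqrt T$ and $M=c\sqrt T/(\beta\nu)$, choosing the constants so that $\mathbb P(\lambda_{\min}(V)\le M)\le0.01+o_*$. Since $V\succeq T\bar x\bar x^\top$, on $\mathsf F\cap\{\lambda_{\min}(V)>M\}$ we have
$$\|u\|_{V^{-1}}\le\|\bar x\|_{V^{-1}}+\frac{\|u-\bar x\|}{\sqrt M}\le\frac1{\sqrt T}+\sqrt{\frac Q{TM}}\le\frac{C\beta}{\sqrt T}.$$

In both cases, $\mathbb P(\|\theta\|_{V^{-1}}>C\nu w/\sqrt T)\le0.12+o_*$. By symmetry and convexity, $\|\widehat\theta+\xi\|_{V^{-1}}\ge\sigma$ with conditional probability at least $1/2$. With (16), this gives
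$$\mathbb P\big(\sigma>C\nu w/\sqrt T\big)\le0.24+o_* .$$
Therefore $\tau/\sigma\ge cd^2/(w\beta)$ with probability at least $0.74-o_*$. The scale $\nu$ has cancelled.

On the other hand, conditioning on $\theta$ shows that $\mathbb P(\mathcal W_\theta\le0)\le\frac12+\sup_{\|\theta\|\le1}\mathrm{err}+o_*$. Compare this with (17), let $T\to\infty$, and then let $\nu\to0$. This proves (a) and (b).

### D.4 The Width of Stable-RBMLE

Fix $0<\|\theta\|\le1$. In the ball model, problem (1) with $\vartheta\in\{0,\theta\}$ is invariant under orthogonal maps fixing $u$. By uniqueness, $u$ is an eigenvector of every $\Sigma_k^\flat$, and hence of $\bar V$.

For $\gamma\ge C$ and large $T$, Theorem 1(b) gives $\frac12\bar V\preceq V\preceq\frac32\bar V$ with probability at least $0.95$. By Theorem 1(a) and Markov's inequality, $u^\top Vu\ge T\langle\bar x,u\rangle^2\ge3T/4$ with probability tending to one. On both events,
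$$u^\top V^{-1}u\le\frac2{u^\top\bar Vu}\le\frac3{u^\top Vu}\le\frac4T .$$
So Algorithm 1 has width 2. ∎
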